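# Worst-case bounds for a Lagrangian relaxation of the service provision problem on large networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the service provision problem, subservices are installed on the $m$ computing nodes of a telecommunication network so as to maximize the profit from the demand that is met. Relaxing the demand constraints decomposes the problem into single node problems and yields an upper bound $Z^{LD}$ on the optimal value $Z^{OPT}$. We determine the asymptotic worst-case quality of this bound.

Let $P$ be the largest profit that one node can earn. We prove that $Z^{LD}\le\frac{1+\sqrt2}{2}Z^{OPT}+O(P\log 2m)$, and that both the leading constant and the order of the additive term are best possible. We also prove that $Z^{LD}\le\frac43Z^{OPT}+O(P\log^2(2Z^{LD}/P))$, where $\frac43$ is best possible. The asymptotic worst-case ratio is therefore exactly $\frac43$ as $Z^{LD}/P\to\infty$, and exactly $\frac{1+\sqrt2}{2}$ as $Z^{LD}/(P\log 2m)\to\infty$. For identical nodes the worst-case ratio tends to $\frac{1+\sqrt2}{2}$ as $m\to\infty$, with no condition on the profits.

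**Keywords:** service provision, Lagrangian relaxation, duality gap, worst-case analysis, multiple knapsack problem, discrepancy.

## 1 Introduction

This paper studies the quality of upper bounds for the service provision problem of Dye, Stougie and Tomasgard [7]. A network has computing nodes of limited capacity and faces demand for a number of subservices. A node can meet demand for a subservice only if the subservice is installed on it, and the installation itself takes up capacity. Demand may be divided over several nodes, at the price of one installation on each. Finding the most profitable allocation is strongly NP-hard.

Three Lagrangian relaxations are examined in [7]. The one that exploits the network structure relaxes the demand constraints. It puts a unit price on the requests for each subservice and lets every node optimize on its own, which leaves single node problems that have a fully polynomial approximation scheme. An example in [7] shows that the resulting bound $Z^{LD}$ can improve on the LP relaxation. Its distance from the optimal value $Z^{OPT}$ is not analysed there.

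We ask how good this bound is when the network is large. One might expect its relative error to vanish once no single node matters much. It does not, and the limiting error depends on the scale of the instance. Let $m$ be the number of nodes, let $P$ be the largest profit that one node can earn, and put $T=Z^{LD}/P$. We show that every instance satisfies

$$Z^{LD}\le\tfrac43\,Z^{OPT}+O(P\log^2 2T)\qquad\text{and}\qquad Z^{LD}\le\tfrac{1+\sqrt2}{2}\,Z^{OPT}+O(P\log 2m).$$

The constant $\frac{1+\sqrt2}{2}\approx1.207$ is approached already with identical nodes and identical subservices. The constant $\frac43$ is approached by instances in which $T\to\infty$ while $T/\log m$ tends to zero as slowly as we wish. Thus the asymptotic worst-case ratio has two exact values, and the change from one to the other takes place when $T$ is of order $\log m$. We do not determine the worst-case ratio over all instances, small ones included. It lies between $\frac43$ and $e/(e-1)\approx1.582$.

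Section 2 gives the model and shows that the other relaxations of [7] can be off by a factor arbitrarily close to 2, even on identical nodes. Section 3 develops the rounding method. The two bounds and the examples showing their tightness are in Section 4. Section 5 replaces the additive terms by additional nodes and treats networks of identical nodes. Section 6 lists open questions.

The best earlier guarantee that we know for $Z^{LD}/Z^{OPT}$ is $e/(e-1)$. It comes from independent rounding, as in the work of Fleischer et al. [11] on separable assignment problems. For generalized assignment, Feige and Vondrák [10] improved this factor by a small constant. For multiple knapsack, where items cannot be divided, approximation schemes based on grouping items by size are given in [5, 9]. The closest work to ours is on budgeted allocation [4, 12, 15], which we discuss in Section 2.2.

Our rounding lemma combines the argument of Beck and Fiala [1] with repeated regrouping in the manner of Karmarkar and Karp [13] and Bohus [2]. The use of discrepancies of initial segments for packing problems appears in [8].

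## 2 The model

In this section we formulate the problem and write the Lagrangian dual as a linear program. Logarithms are to base 2, and all constants in the $O$-notation are absolute.

### 2.1 Mathematical formulation

Node $i=1,\dots,m$ has capacity $s_i$. Subservice $j=1,\dots,n$ has demand $d_j\ge1$, installation requirement $r_j\ge0$ and unit profit $q_j>0$. Capacities, demands and requirements are integers. The problem is

$$
\begin{aligned}
Z^{OPT}=\max\ &\sum_i\sum_j q_jx_{ij}\\
\text{s.t. }&\sum_j(r_jz_{ij}+x_{ij})\le s_i&&\text{for all } i &&\text{(capacity)}\\
&\sum_i x_{ij}\le d_j&&\text{for all } j&&\text{(demand)}\\
&0\le x_{ij}\le d_jz_{ij},\quad z_{ij}\in\{0,1\}&&\text{for all } i,j&&\text{(installation).}
\end{aligned}\tag{1}
$$

For $\lambda\ge0$, let $Z^{LR}(\lambda)$ be the maximum of $\sum_j\lambda_jd_j+\sum_{i,j}(q_j-\lambda_j)x_{ij}$ subject to all constraints except the demand constraints. Then $Z^{LD}=\min_{\lambda\ge0}Z^{LR}(\lambda)$. Tightening the coefficient of $z_{ij}$ to $\min\{d_j,\max\{s_i-r_j,0\}\}$ changes neither $Z^{OPT}$ nor $Z^{LD}$.

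Let $P$ be the optimal value of the single node problem on a largest node. We assume $P>0$, since otherwise $Z^{LD}=Z^{OPT}=0$. Taking $\lambda=0$ gives $P\le Z^{OPT}\le Z^{LD}\le mP$. Hence $T=Z^{LD}/P$ lies in $[1,m]$. All our examples satisfy the non-triviality assumptions A1–A3 of [7], but the upper bounds do not need them.

### 2.2 Relationship to other problems

Suppose that no node can hold two installations. Then (1) is a budgeted allocation problem in which the nodes are the goods and subservice $j$ is a bidder with budget $q_jd_j$. In this case $Z^{LD}$ is the value of the assignment LP, whose worst-case ratio for budgeted allocation is $\frac43$ [4, 15]. The roundings in those papers assign each good to one bidder. They do not cover the general problem, where a node holds a knapsack of subservices.

The constant $\frac{1+\sqrt2}{2}$ also has precedents. It is a lower bound on the worst-case ratio of a different, bidder-side configuration LP for budgeted allocation [12]. It also occurs in the analysis of the longest processing time rule for early work maximization [6].

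### 2.3 The Lagrangian dual

A *piece* of subservice $j$ is a pair $a=(j,x)$ with $x\in\{1,\dots,d_j\}$ and $r_j+x\le\max_is_i$. Its *size*, *value* and *fraction* are

$$w_a=r_j+x,\qquad v_a=q_jx,\qquad f_a=x/d_j.$$

Note that $v_a\le P$. The piece is *whole* if $x=d_j$ and *partial* otherwise.

We identify multisets of pieces with non-negative integer vectors. For any vector $\nu$ indexed by pieces we write $v(\nu)=\sum_av_a\nu_a$, and likewise for other functions of pieces. We write $\nu(I)=\sum_{a\in I}\nu_a$ for a set $I$ of pieces. The sum of $f_a\nu_a$ over the pieces of subservice $j$ is denoted by $f_j(\nu)$.

A *configuration* of node $i$ is a set of pieces of distinct subservices, of total size at most $s_i$, of which at most one is partial. For fixed $z$, the subproblem of node $i$ in $Z^{LR}(\lambda)$ is a linear program with bounded variables and one constraint. Its maximum is therefore attained by a configuration (cf. [7, Lemma 1]). By LP duality,

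$$Z^{LD}=\max\Big\{v(y)\ \Big|\ y=\sum_i\sum_C\xi_{iC}\,C,\quad f_j(y)\le1\text{ for all } j\Big\},\tag{2}$$

where each $\xi_i$ is a probability distribution on the configurations of node $i$. From now on $y$ is a fixed optimal solution of (2).

If the nodes draw their configurations $C_i$ independently, the unmet fraction of demand $j$ is at most $\prod_i(1-f_j(C_i))$. Its expectation is at most $e^{-f_j(y)}\le1-(1-1/e)f_j(y)$. This gives the ratio $e/(e-1)$ mentioned in the introduction.

### 2.4 The other relaxations

For comparison, take $m$ nodes of capacity $2r$ and $2rm$ subservices with $r_j=r$ and $d_j=q_j=1$. A node earns at most 1, so $Z^{OPT}=Z^{LD}=m$.

Give each node its own $2r$ subservices. With probability $r/(r+1)$ let it install a random pair of them and meet no demand. Otherwise let it install nothing and meet all $2r$ demands. Every outcome satisfies the capacity, demand and integrality constraints. The mean has $x_{ij}=z_{ij}=1/(r+1)$ for the subservices of node $i$.

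Hence the LP relaxation and the Lagrangian dual of the installation constraints both have value at least $2rm/(r+1)$. The same holds for the dual of the capacity constraints, which equals the LP value [7]. For every $m$, these three bounds can thus be off by a factor arbitrarily close to 2.

## 3 Rounding

We will round $y$ twice, separately. The first rounding gives a multiset $S$ that fits on the nodes but may ignore the demands. The second gives a multiset $D$ that is profitable but may ignore the nodes. If both are close to $y$, the pieces of $D$ can take over the places of the pieces of $S$. This section defines the notion of closeness and constructs $S$.

### 3.1 Exchanging pieces

Put $P_k=2^{-k}P$ for $k=0,1,\dots$. A piece $a$ belongs to *class* $k$ if $P_k/2<v_a\le P_k$, and then its *rounded value* is $\bar v_a=P_k$. We fix an order of each class by non-increasing size, and define

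$$\|\nu\|=\sum_kP_k\max\{\,|\nu(I)|\ :\ I\text{ an initial segment of class }k\,\}.$$

This satisfies the triangle inequality, and $\|\nu\|\le\bar v(\nu)\le2v(\nu)$ for $\nu\ge0$.

A multiset is *packable* if it can be distributed over the nodes so that node $i$ receives total size at most $s_i$. The *profit* of a multiset $D$ is

$$\pi(D)=\sum_jq_jd_j\min\{1,f_j(D)\}.$$

**Lemma 1** *If $S$ is packable, then $Z^{OPT}\ge\pi(D)-\|D-S\|$ for every multiset $D$.*

**Proof:** Let $e_k$ be the maximum of $|D(I)-S(I)|$ over the initial segments of class $k$. Delete the first $e_k$ pieces of class $k$ from $D$, or all of them if there are fewer. This reduces the profit by at most $\sum_kP_ke_k=\|D-S\|$.

The remainder $D'$ has $D'(I)\le S(I)$ for all initial segments $I$. So within each class, the $t$-th piece of $D'$ is no larger than the $t$-th piece of $S$ and can take its place. Merge pieces of the same subservice on the same node, and cut off any amount in excess of the demand. The result is a solution of (1) with value $\pi(D')$. □

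### 3.2 A rounding lemma

Consider finitely many *agents*, each with its own finite set of *options* and a probability distribution on them. Let $\xi_o$ be the probability of option $o$. A *selection* picks one option for each agent, and $\hat\xi$ denotes its incidence vector.

A *list* is a finite sequence of entries $(o_t,g_t)$, each consisting of an option and a positive weight. An option may occur repeatedly. The *mass* of the list is $\sum_tg_t\xi_{o_t}$. Its *discrepancy* under a selection is

$$\max_p\Big|\sum_{t\le p}g_t(\hat\xi_{o_t}-\xi_{o_t})\Big|.$$

**Lemma 2** *Let finitely many lists be given, such that the weights of all entries of any one option add up to at most 6. For every affine function $\psi$ there is a selection with $\psi(\hat\xi)\ge\psi(\xi)$ under which each list has discrepancy $O(\log(2+\mu))$, where $\mu$ is the mass of that list.*

**Proof:** By scaling, we may replace 6 by 1. We move a vector $\eta$ from $\xi$ to a selection. An option and its entries are *live* while $0<\eta_o<1$, and other coordinates never change. For a given list, let $\omega$ be the total weight of its live entries. Masses in this proof are measured with the current $\eta$.

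To *cut* a list we do the following. If $\omega\le16$, the list is released and has no blocks from then on. Otherwise we divide its live entries into $b$ consecutive blocks, each of mass less than 9 and all but the last of mass at least 8. Then

$$b\le\omega/8+1\le3\omega/16.$$

Every list is cut at the start, when $b\le\mu/8+1$. It is cut again whenever $b>3\omega/8$.

Suppose that $N>0$ options are live and no list needs to be cut. Consider directions supported on the live options that preserve the total probability of every agent and the mass of every block. An agent with a live option has at least two, so the agents impose at most $N/2$ equations. The live weights of all lists add up to at most $N$, so the blocks impose at most $3N/8$ equations. Hence a non-zero direction exists. We follow it, with the sign that does not decrease $\psi$, until some live coordinate reaches 0 or 1. After finitely many steps we arrive at a selection.

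Each repeated cut of a list either releases it or more than halves its number of blocks. So at most $1+\log(1+\mu/8)$ cuts produce blocks. While one set of blocks is in force, an initial segment of the list consists of entries that do not change, complete blocks, and part of one block. Its mass therefore changes by less than 9. After release it changes by at most 16. The discrepancy is thus at most $25+9\log(1+\mu/8)$. □

We will often use the inequality

$$\log(2+\mu)\le\log2K+\mu/K\qquad(K\ge1).\tag{3}$$

Suppose now that each option $o$ carries a multiset $A_o$ of pieces, possibly empty. Put $\nu=\sum_o\xi_oA_o$ and $\hat\nu=\sum_o\hat\xi_oA_o$. The *class lists* of these multisets consist of one list for each class. The list of class $k$ has an entry for $o$ for every occurrence of a class $k$ piece in $A_o$, and the entries follow the order of the class. We use two choices of weights.

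*Unit weights.* Every entry has weight 1, so option $o$ receives total weight $|A_o|$. If $v(\nu)\le Z^{LD}$, the list of class $k$ has mass at most $2^{k+1}T$. When these lists are among those given to Lemma 2, we obtain

$$\|\hat\nu-\nu\|=O\Big(\sum_k2^{-k}P\log(2+2^{k+1}T)\Big)=O(P\log2T).\tag{4}$$

*Weights of scale $P_\ell$.* The entry for piece $a$ has weight $\bar v_a/P_\ell$, so option $o$ receives total weight at most $2v(A_o)/P_\ell$. The masses add up to at most $2v(\nu)/P_\ell$, and $\|\hat\nu-\nu\|$ is at most $P_\ell$ times the sum of the discrepancies. If the pieces come from at most $L$ classes, Lemma 2 and (3) give

$$\|\hat\nu-\nu\|=O\big(P_\ell L\log2K+v(\nu)/K\big)\qquad\text{for every }K\ge1.\tag{5}$$

### 3.3 Rounding the nodes

A configuration may contain pieces from very many classes, so (5) cannot be applied to it directly. We therefore round only its more valuable pieces class by class, and repack the others by volume. Let $W$ be the contribution of the whole pieces to $v(y)$.

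**Lemma 3** *For every $K\ge1$ there is a packable multiset $S$ with*

$$\|S-y\|=O(P\log2T\,\log2K+W/K).$$

**Proof:** Put $L=\lceil\log2T\rceil$. A configuration has *level* $\ell$ if the total value of its whole pieces lies in $(P_\ell/2,P_\ell]$. These pieces then belong to classes $k\ge\ell$. Call them *major* in this configuration if $k<\ell+L$, and *minor* otherwise. Splitting every configuration in (2) accordingly, write

$$y=y^{\rm par}+\sum_\ell\big(y_\ell^{\rm maj}+y_\ell^{\min}\big),$$

where $y^{\rm par}$ collects the partial pieces. The numbers $W_\ell=v(y_\ell^{\rm maj}+y_\ell^{\min})$ add up to $W$.

Apply Lemma 2 with the nodes as agents and their configurations as options. Let $\psi$ be minus the total value, and use the following lists:

- the class lists of the partial pieces, with unit weights;
- for each $\ell$, the class lists of the major pieces in level $\ell$ configurations, with weights of scale $P_\ell$;
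- for each $\ell$, a single list of the minor pieces in level $\ell$ configurations, ordered by non-increasing $w_a/\bar v_a$, with weights $\bar v_a/P_\ell$.

Every option receives total weight at most 3. The selected configurations $C_1,\dots,C_m$ satisfy $\sum_iv(C_i)\le Z^{LD}$. Denote their parts by $\hat y^{\rm par}$, $\hat y_\ell^{\rm maj}$ and $\hat y_\ell^{\min}$. By (4), (5) and $\sum_\ell P_\ell\le2P$,

$$\|\hat y^{\rm par}-y^{\rm par}\|+\sum_\ell\|\hat y_\ell^{\rm maj}-y_\ell^{\rm maj}\|=O(PL\log2K+W/K).\tag{6}$$

The lists of the third kind and (3) give numbers $\Delta_\ell=O(P_\ell\log2K+W_\ell/K)$ such that

$$\Big|\sum_{a:\ w_a/\bar v_a\ge t}\bar v_a\,(y_\ell^{\min}-\hat y_\ell^{\min})_a\Big|\le\Delta_\ell\qquad\text{for all }t>0.\tag{7}$$

Define a multiset $G_\ell$ by $G_\ell(I)=\lfloor y_\ell^{\min}(I)\rfloor$ for every initial segment $I$ of every class. It contains only pieces of classes $k\ge\ell+L$, and

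$$\|G_\ell-y_\ell^{\min}\|\le\sum_{k\ge\ell+L}P_k\le P_\ell.\tag{8}$$

Now remove the minor pieces from the selected configurations. Each node whose configuration has level $\ell$ is left with a gap, whose length is the total size of the pieces removed from it. Lay these gaps end to end on the interval $[0,w(\hat y_\ell^{\min})]$. Lay the pieces of $G_\ell$ end to end from 0, in order of non-decreasing $w_a/\bar v_a$. A piece that lies within one gap is put on the corresponding node, and all other pieces are discarded. There are two kinds of discarded pieces.

A piece of the first kind contains the right end of a gap in its interior. There is at most one for each node $i$ of level $\ell$, and its rounded value is at most

$$P_{\ell+L}\le P_\ell/(2T)\le v(C_i)/T.$$

Over all levels, these pieces have total rounded value at most $Z^{LD}/T=P$.

A piece of the second kind starts at or after the point $w(\hat y_\ell^{\min})$. Let $H$ be the multiset of these pieces, and suppose it is not empty. Let $\tau$ be the ratio $w_a/\bar v_a$ of its first piece, and put $\varphi_a=\min\{\bar v_a,w_a/\tau\}$ for all $a$. Then $\varphi_a=\bar v_a$ on $H$, and $\varphi_a=w_a/\tau$ on the pieces that precede $H$. Hence

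$$\varphi(G_\ell)\ge w(\hat y_\ell^{\min})/\tau+\bar v(H)\ge\varphi(\hat y_\ell^{\min})+\bar v(H).$$

Along the order of each class, $\varphi$ is non-negative and non-increasing. Summation by parts therefore gives $\varphi(G_\ell)\le\varphi(y_\ell^{\min})$. Moreover,

$$\varphi_a=\frac1\tau\int_0^\tau\bar v_a\,\mathbf 1[w_a/\bar v_a\ge t]\,dt.$$

By (7), it follows that $\bar v(H)\le\varphi(y_\ell^{\min}-\hat y_\ell^{\min})\le\Delta_\ell$.

Let $S$ consist of the selected partial and major pieces, together with the pieces of the $G_\ell$ that were not discarded. It is packable. The distance $\|S-y\|$ is at most the sum of (6), the terms (8), and the rounded value of the discarded pieces, which is at most $P+\sum_\ell\Delta_\ell$. This is the stated bound. □

## 4 Worst-case bounds

It remains to construct a profitable multiset $D$ close to $y$. A simple construction leads to the constant $\frac43$ in Section 4.1. In Section 4.2 we improve the constant by choosing the pieces of a subservice jointly.

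### 4.1 A bound independent of the number of nodes

We use the unit buckets of Shmoys and Tardos [14]. Let $\nu\ge0$ be supported on the pieces of subservice $j$. Lay these pieces on $[0,\infty)$ in order of non-increasing fraction, with piece $a$ occupying a half-open interval of length $\nu_a$. Fill the rest of the half-line with an empty piece of fraction 0. Let $F(t)$ be the fraction of the piece at point $t$.

The *layers* of $\nu$ are the intervals $[p,p+1)$ for $0\le p<N$, where $N=\lceil\sum_a\nu_a\rceil$. Each layer defines a probability distribution on pieces, and the means of these distributions add up to $\nu$. The next lemma is a form of [12, Lemma 1], adapted to selections that are not random.

**Lemma 4** *Suppose that $f_j(\nu)\le1$ and that all pieces in $\nu$ have fraction at most $\theta\in(0,1]$. There is an affine function $h$ with $h(f_j(\nu))\ge(1-\theta/4)f_j(\nu)$, such that every multiset $B$ consisting of one piece from each layer satisfies*

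$$f_j(B)\le1+\theta\qquad\text{and}\qquad\min\{1,f_j(B)\}\ge h(f_j(B)).$$

**Proof:** The piece from layer $p$ has fraction between $F(p+1)$ and $F(p)$. With $u=\sum_{p=1}^NF(p)$ we get $u\le f_j(B)\le u+\theta$. Averaging shows that $u\le f_j(\nu)\le1$.

If $u+\theta\le1$, take $h(t)=t$. Otherwise take the chord of the concave function $\min\{1,t\}$ over $[u,u+\theta]$,

$$h(t)=u+(t-u)(1-u)/\theta.\tag{9}$$

Then $h(0)\ge0$ and $h(1)=u+(1-u)^2/\theta\ge1-\theta/4$. Hence $h(t)\ge(1-\theta/4)t$ on $[0,1]$. □

**Proposition 1** *Every instance satisfies $Z^{LD}\le\frac43Z^{OPT}+O(P\log^22T)$.*

**Proof:** For each $j$, apply Lemma 4 with $\theta=1$ to the part of $y$ belonging to $j$, and call the resulting function $h_j$. Apply Lemma 2 with all layers as agents and their pieces as options. Use the class lists with unit weights, and let $\psi$ be $\sum_jq_jd_jh_j(f_j(\cdot))$. The selected pieces form a multiset $D$ with

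$$\pi(D)\ge\tfrac34Z^{LD}\qquad\text{and}\qquad\|D-y\|=O(P\log2T).$$

Lemma 3 with $K=T$ gives a packable $S$ with $\|S-y\|=O(P\log^22T)$, because $W/T\le P$. The result follows from Lemma 1. □

The standard example with ratio $\frac43$ for budgeted allocation gives each bidder goods that are useless to the others [4]. Here all subservices prefer larger nodes, so nodes cannot be private in this sense. They can be made almost private by using exponentially many of them.

To show that the constant is tight, let $b\ge4$ be an integer, let $n$ be even, and put $R=2b^n+2n+1$. Define

$$r_j=R-j,\qquad d_j=2b^j,\qquad q_j=b^{n-j}\qquad(j=1,\dots,n).$$

For each $t=1,\dots,n$ there are $b^t$ nodes of *type* $t$, with capacity $R-t+1$. In addition there are $n/2$ *large* nodes, with capacity $R+2b^n$. Thus $b^n\le m\le2b^n$. No node can hold two installations, and a large node can meet the entire demand of any one subservice. Hence $P=q_jd_j=2b^n$ for all $j$.

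In (2), let each node of type $j$ meet one unit of demand $j$. Let each large node take the whole piece of a uniformly random subservice. Each of these two sources covers half of every demand, so $Z^{LD}=nP$ and $T=n$.

In a solution of (1), at most $n/2$ subservices are installed on large nodes. Any other subservice $j$ can use only nodes of types $t\le j$. It therefore receives at most

$$\sum_{t=1}^j(j-t+1)b^t\le\sigma b^j\quad\text{units,}\qquad\text{where }\sigma=(1-1/b)^{-2}<2,$$

and earns at most $\sigma P/2$. Consequently

$$Z^{OPT}\le\Big(\frac12+\frac\sigma4\Big)Z^{LD}.\tag{10}$$

Let $n$ and $b$ both tend to infinity. Then $T\to\infty$, and $Z^{LD}/Z^{OPT}\to\frac43$ by (10) and Proposition 1. The quotient $T/\log m$ is asymptotic to $1/\log b$, so it can tend to zero arbitrarily slowly.

### 4.2 A better constant

Put $\alpha=2\sqrt2-2$, so that $1/\alpha=\frac{1+\sqrt2}{2}$ and $\alpha<\frac56<\frac78$. A partial piece is *small* if its fraction is at most $\frac12$, and *medium* otherwise. The next lemma shows that only medium pieces force us down to $\alpha$. The slack on the other two kinds will absorb most of the rounding error.

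**Lemma 5** *Let $\nu\ge0$ be supported on pieces of subservice $j$ that are all whole, all small or all medium, and let $f_j(\nu)=1$. There is a random multiset $B$ with mean $\nu$ such that:*

1. *in the whole case, $B$ is a single piece and $f_j(B)=1$;*
2. *in the small case, $f_j(B)\le\frac32$ and $\mathbb E\min\{1,f_j(B)\}\ge\frac78$;*
3. *in the medium case, $B$ has at most two pieces and $\mathbb E\min\{1,f_j(B)\}\ge\alpha$.*

**Proof:** The first case is immediate. In the second, draw one piece from each layer and use Lemma 4 with $\theta=\frac12$.

In the third case, $\mu=\sum_a\nu_a$ lies strictly between 1 and 2. Lay out $\nu$ as before and draw $t$ uniformly from $(0,1)$. Let $B$ consist of the pieces at the points $t$ and $2-t$, which gives $B$ mean $\nu$. This is the pairing made by the longest processing time rule.

Put $u=F(2-\mu)$, so that $\frac12<u<1$. If $t<2-\mu$, then $B$ is a single piece with fraction in $[u,1)$. If $t>2-\mu$, then $B$ consists of two pieces with fractions in $(\frac12,u]$. In both cases $f_j(B)\in[u,2u]$. The chord (9) with $\theta=u$, together with $\mathbb Ef_j(B)=1$, gives

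$$\mathbb E\min\{1,f_j(B)\}\ge u+\frac{(1-u)^2}{u}=2u+\frac1u-2\ge2\sqrt2-2.\qquad\square$$

**Proposition 2** *Every instance satisfies $Z^{LD}\le\frac{1+\sqrt2}{2}Z^{OPT}+O(P\log2m)$.*

**Proof:** Obtain $y'$ from $y$ by deleting all small pieces of value at most $P/m$. A configuration has at most one partial piece, so $v(y-y')\le P$ and $\|y-y'\|\le2P$. The small pieces in $y'$ belong to at most $\log2m$ classes. Let $U$, $V$ and $W$ be the contributions of the medium, small and whole pieces to $v(y')$. Then $U+V+W\ge Z^{LD}-P$.

We form agents in two ways. If $q_jd_j\ge2P$, all pieces of subservice $j$ are small. The layers of its part of $y'$ become agents. Their contribution to $\psi$ is $q_jd_jh_j(f_j(\cdot))$, where $h_j$ comes from Lemma 4 with $\theta=\frac12$.

If $q_jd_j<2P$, subservice $j$ becomes a single agent. Write its part of $y'$ as $\sum_\kappa p_\kappa\nu_\kappa$, where $\kappa$ runs over the kinds of pieces that occur and $f_j(\nu_\kappa)=1$. Then $\sum_\kappa p_\kappa=f_j(y')\le1$. With probability $p_\kappa$ the agent draws a multiset from the distribution that Lemma 5 gives for $\nu_\kappa$. With the remaining probability it takes the empty multiset. Option $B$ contributes $q_jd_j\min\{1,f_j(B)\}$ to $\psi$.

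The mean of the union of all chosen options is $y'$. By Lemmas 4 and 5,

$$\psi(\xi)\ge\alpha U+\tfrac78(V+W).$$

For the options of the layers, and for the multisets of whole or medium pieces, we use class lists with unit weights. Each such option receives weight at most 2. For the multisets of small pieces we use separate class lists with weights of scale $P$. Such a multiset has value at most $\frac32\cdot2P$, so it receives weight at most 6. Lemma 2, (4) and (5) give a multiset $D$ with $\pi(D)\ge\alpha U+\frac78(V+W)$ and

$$\|D-y'\|=O(P\log2m\,\log2K+V/K)\qquad\text{for every }K\ge1.$$

Here we used $T\le m$.

Now combine this with Lemmas 1 and 3. There is an absolute constant $c\ge1$ such that, for every $K\ge1$,

$$Z^{OPT}\ge\alpha U+\Big(\frac78-\frac cK\Big)(V+W)-c\,P\log2m\,\log2K.$$

The choice $K=c/(\frac78-\alpha)$ yields $Z^{OPT}\ge\alpha(Z^{LD}-P)-O(P\log2m)$. □

To show that the constant is tight, take $n<m<2n$ and

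$$s_i=m+n,\qquad r_j=d_j=m,\qquad q_j=1.$$

A node holds at most one installation, and $P=n$. If every node takes the piece $(j,n)$ for a uniformly random $j$, all demand is met in (2). So $Z^{LD}=mn$ and $T=m$.

In (1), the first node given to a subservice earns $n$, the second earns $m-n<n$, and further nodes earn nothing. Hence $Z^{OPT}=n^2+(m-n)^2$. With $n=\lceil m/\sqrt2\rceil$ and $m\to\infty$,

$$\frac{Z^{LD}}{Z^{OPT}}\to\frac{\sqrt2}{4-2\sqrt2}=\frac{1+\sqrt2}{2}.$$

The additive term is tight as well, even if we allow any leading constant below $\frac43$.

**Proposition 3** *For every $\gamma\in[1,\frac43)$ there are a constant $c_\gamma>0$ and instances with arbitrarily large $m$ for which $Z^{LD}\ge\gamma Z^{OPT}+c_\gamma P\log2m$.*

**Proof:** In the example of Section 4.1, fix $b$ so large that $\delta=1-\gamma(\frac12+\frac\sigma4)$ is positive. By (10), $Z^{LD}-\gamma Z^{OPT}\ge\delta nP$. Since $\log2m\le2+n\log b\le2n\log b$, we may take $c_\gamma=\delta/(2\log b)$. □

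## 5 Additional nodes and identical nodes

The additive terms are small only when $P$ is small compared with $Z^{LD}$. Even on identical nodes this can fail, because a few subservices may carry most of the profit. In this section we derive bounds that depend on the network alone. The separation step in the next proof is the one used by Carr and Vempala [3].

**Lemma 6** *Fix the capacities, demands and installation requirements. Let $0<\beta\le\frac56$, and let $K$ be a positive integer such that $\beta Z^{LD}\le Z^{OPT}+KP$ for every profit vector. If $6K$ nodes of the largest capacity are added, the enlarged network can earn $\beta$ times the original value of $Z^{LD}$.*

**Proof:** Let $X$ be the convex hull of the vectors $(\sum_ix_{ij}/d_j)_j$ over the feasible solutions of (1). Let $X_1$ be the same set for one largest node. The set $X+KX_1$ is compact, convex and closed downwards in the non-negative orthant.

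Put $g_j=\beta f_j(y)$. The feasible region of (2) does not depend on the profits. Applying the hypothesis to the profits $p_j/d_j$ therefore shows that

$$p\cdot g\le\max\{p\cdot g^*\mid g^*\in X+KX_1\}$$

for all $p>0$, and by continuity for all $p\ge0$. By separation, $g=g'+g''$ with $g'\in X$ and $g''\in KX_1$.

Draw a solution with mean $g'$ on the original nodes. Independently, draw a solution with mean $g''/K$ on each new node. Cut off any excess over the demands. As in Section 2.3, the expected unmet fraction of demand $j$ is at most

$$(1-g_j')\,e^{-6g_j''}\le\frac{1-g_j'}{1+6g_j''}\le1-g_j.$$

The last inequality holds because $6(1-g_j)\ge1$. The expected profit is thus at least $\sum_jq_jd_jg_j=\beta Z^{LD}$. □

**Proposition 4** *Let $m_0$ be the number of nodes that have the largest capacity.*

1. *With $O(\log2m)$ additional nodes of the largest capacity, a profit of $(2\sqrt2-2)Z^{LD}$ can be earned.*
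2. $Z^{LD}/Z^{OPT}\le\frac{1+\sqrt2}{2}+O\big((\log2m)/m_0\big)$.
3. $Z^{LD}/Z^{OPT}\le\frac43+O\big((\log^22m_0)/m_0\big)$.

**Proof:** The first statement follows from Proposition 2 and Lemma 6, with $\beta=\alpha$ and $K=O(\log2m)$.

In any solution given by Lemma 6, remove the $6K$ least profitable of the $m_0+6K$ largest nodes. This loses at most a fraction $6K/(m_0+6K)$ of the profit, so

$$Z^{LD}\le\frac1\beta\Big(1+\frac{6K}{m_0}\Big)Z^{OPT}.\tag{11}$$

This proves the second statement.

For the third, put $\varepsilon=1/(4m_0)$. The term $O(\log^22T)$ in Proposition 1 is at most $\varepsilon T$ once $T$ exceeds a constant times $\varepsilon^{-2}$. For smaller $T$ it is $O(\log^22m_0)$. Hence the hypothesis of Lemma 6 holds with $\beta=\frac34-\varepsilon$ and $K=O(\log^22m_0)$, and (11) applies. □

For identical nodes we have $m_0=m$. The second statement and the example of Section 4.2 then show that the worst-case ratio on $m$ identical nodes tends to $\frac{1+\sqrt2}{2}$.

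The example of Section 4.1 has $m_0=n/2$, so the constant in the third statement is tight too. Finally, an additional node raises the optimal value by at most $P$. By Proposition 3 with $\gamma=1/\alpha$, the number of nodes in the first statement is therefore of the right order.

## 6 Concluding remarks

We have determined how much the Lagrangian dual of the demand constraints can overestimate the optimal profit in large instances. The worst-case factor tends to $\frac43$ when the profit of one node is negligible. It tends to $\frac{1+\sqrt2}{2}$ when even $\log m$ times that profit is negligible, and also on large networks of identical nodes. In both tight examples every node holds a single installation. So, asymptotically, the knapsack structure of the nodes adds nothing to the worst case.

Two questions remain open. We know of no instance with $Z^{LD}>\frac43Z^{OPT}$, and so do not know whether Proposition 1 needs an additive term at all. It would also be interesting to find the exact worst-case ratio in the transition range, where $T/\log m$ tends to a positive constant.
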